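# Equidistribution of the points selected in componentwise clustering of functional data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Componentwise clustering applies the $k$-means algorithm to the values of curves at $r$ points, placed so that the resulting clusters of whole curves are as tight as possible. The points are interpreted as marking the parts of the domain that matter for clustering. We ask how they are distributed as $r$ increases. Under a support condition, we show that points chosen in any manner can reproduce the $k$-means clusters of the whole curves only by becoming uniformly distributed on the set where the centroids differ. The size of the difference plays no role. Points that minimize squared tightness have this property, and we give analogues for unsquared tightness in Gaussian models. For smooth curves with Brownian noise, the best $r$ points are asymptotically no better than a regular grid. For a class of analytic curves, the logarithm of the best excess tightness is of order $-r^{1/2}$, although $-r$ is attainable by other rules. Interpolating before clustering removes both losses.

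*Some key words:* Chebyshev quadrature; $k$-means; sampling design; tightness of clusters; variable selection.

## 1. INTRODUCTION

Clusters of functional data are easier to interpret if they can be attributed to particular parts of the domain. With this aim, Delaigle et al. (2012, §3) proposed reducing each curve $X$ to a vector $(X(t_1),\ldots,X(t_r))^T$, clustering the vectors by $k$-means, and choosing $t_1,\ldots,t_r$ to optimize the tightness of the corresponding clusters of curves. They interpreted the selected points as places with high leverage for clustering, and observed in an example that these differed from the points selected for classification. Their theorems concern classification.

In supervised problems, point selection is now well studied; see Ferraty et al. (2010), Kneip et al. (2016) and Berrendero et al. (2018). Since the work of Sacks and Ylvisaker (1966), it has been known that large optimal designs are denser where the signal is stronger, in a sense determined by the noise. It is natural to expect that the points selected for clustering also have a limiting density, and that this density measures leverage.

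In this paper we show that the density is constant. A classifier can assign any coefficient to $X(t_j)$, and can thereby compensate for uneven spacing. In $k$-means the coefficient of $X(t_j)$ has to be a difference of centroids at $t_j$. The importance of a region has therefore already been accounted for, and placing extra points there counts it twice and tilts the boundary between clusters.

That a fine regular grid suffices for consistency is unsurprising. Our first theorem states that uniformity is also necessary, for any number of clusters and any method of choosing points. We then find the cost of this constraint, with the exact constant for rough curves and the exact order of the exponent for analytic curves. To our knowledge, these are the first results on the limiting distribution of the points selected by this method, or on the rate at which its tightness converges.

The closest earlier work is of two kinds. Tarpey (2007) showed that $k$-means clustering of curves depends on the linear transformation used to represent them, and explained how to recover clustering in the $L_2$ metric. Cohen et al. (2015) showed that $O(k/\epsilon^2)$ selected coordinates give a $(1+\epsilon)$-approximation to the $k$-means cost, provided that the coordinates are rescaled. Neither paper determines where unweighted points must lie. For consistency of $k$-means, see Pollard (1981), Biau et al. (2008) and, for randomly sampled curves, Yamamoto and Terada (2024). For other approaches to finding informative features when clustering curves, see Floriello and Vitelli (2017) and Delaigle et al. (2019).

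## 2. MODEL AND METHODOLOGY

### 2.1. *Model*

Let $X,X_1,X_2,\ldots$ be independent and identically distributed elements of the space $\mathcal C$ of continuous functions on $\mathcal I=[0,1]$, with $E\|X\|_\infty^2<\infty$. For a probability measure $\mu$ on $\mathcal I$, write $\langle x,y\rangle_\mu=\int xy\,d\mu$ and $\|x\|_\mu^2=\langle x,x\rangle_\mu$. We omit the subscript when $\mu$ is Lebesgue measure, $\lambda$.

Fix $k\ge2$. A clustering is a label $J\in\{1,\ldots,k\}$, jointly distributed with $X$. Its cluster probabilities are $p_\ell=\mathrm{pr}(J=\ell)$, and its centroids are $m_\ell=E(X\mid J=\ell)$. Define
$$
S_\mu(J)=E\|X-m_J\|_\mu^2,\qquad S(J)=E\|X-m_J\|^2,\qquad S^\dagger(J)=E\|X-m_J\| .
$$
We call $J$ *$\mu$-optimal* if it minimizes $S_\mu$. Unless $X$ is concentrated on fewer than $k$ points of $L_2(\mu)$, such a clustering has $k$ nonempty clusters with distinct centroids, and almost surely assigns $X$ to its unique nearest centroid. See Graf and Luschgy (2000, §4.1), whose arguments apply in any Hilbert space.

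Let $J^*=J^*(X)$ be the $\lambda$-optimal clustering, that is, the $k$-means clustering of the whole curves, with centroids $m_\ell^*$. Put
$$
T_\infty=S(J^*),\qquad \Delta_{ij}=m_i^*-m_j^*,\qquad D_{ij}=\{t:\Delta_{ij}(t)\neq0\},\qquad D=\bigcup_{i<j}D_{ij}.
$$
Thus $D$ is the set where the centroids do not all coincide.

### 2.2. *Choosing the points*

A design is a set of points $t_1<\cdots<t_r$ in $\mathcal I$. Its distribution $\mu$ has mass $1/r$ at each point. Applying $k$-means to the vector $(X(t_1),\ldots,X(t_r))^T$ amounts to finding a $\mu$-optimal clustering, which we take to be a function of that vector.

The points are *selected by $S$* if the design and its $\mu$-optimal clustering $J$ minimize $S(J)$ over designs of size $r$. Let $T_r$ denote the infimum. Selection by $S^\dagger$ is defined in the same way. Delaigle et al. (2012) used the unsquared criterion $S^\dagger$, whereas $S$ is the criterion that $k$-means itself optimizes. We treat both.

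In the sample versions of these definitions, expectations are replaced by averages over $X_1,\ldots,X_n$. The infimum then need be attained only to within $o(1)$.

## 3. LOCATION OF THE POINTS

### 3.1. *General distributions*

Technical conditions and proofs are given in the Appendix. The main requirements of Condition A are that $J^*$ be unique and that $X$ have full support.

**THEOREM 1.** *Assume Condition A. The following statements hold with probability one.*

*(i) For each $n$, let a design with distribution $\mu_n$ be chosen in any way. Let $J_n$ be a clustering of the sample that assigns each curve to a nearest centroid in $\|\cdot\|_{\mu_n}$. If, after relabelling, the proportion of curves on which $J_n$ and $J^*$ disagree tends to zero, then every weak limit point $\mu$ of $\mu_n$ satisfies*
$$
\mu=c\lambda\quad\text{on }D \tag{1}
$$
*for some $c\ge0$. In particular, $\mu_n\to\lambda$ if $D=\mathcal I$.*

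*(ii) If $r=r_n\to\infty$, at any rate, and the points are selected by $S$, then the hypothesis of (i) holds. If in addition the support of $X$ is $\mathcal C$, then $c>0$.*

*The same statements hold for sequences of population clusterings.*

For example, suppose that $k=2$ and that the centroids never meet, but are a hundred times further apart on $[0,0.1]$ than elsewhere. The interval $[0,0.1]$ still receives, in the limit, one tenth of the points.

Part (i) applies to any fixed point of the $k$-means iterations, and to any criterion or search algorithm, including greedy ones. When $r$ is large, persistent peaks in the distribution of the points on $D$ therefore indicate that the clusters differ from those of the whole curves.

### 3.2. *Unsquared tightness*

For $S^\dagger$ it is not automatic that the selected clusters approach $J^*$, because means do not minimize unsquared distances. Our next result shows that they do so for Gaussian curves.

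**THEOREM 2.** *Let $k=2$, and let $X$ be Gaussian with a simple largest covariance eigenvalue. There exist $C_1,C_2>0$ such that, for every $\mu$ for which $X$ is nonconstant in $L_2(\mu)$, and every $\mu$-optimal $J$,*
$$
C_1\{S(J)-T_\infty\}\le S^\dagger(J)-S^\dagger(J^*)\le C_2\{S(J)-T_\infty\}. \tag{2}
$$
*If the support of $X$ is $\mathcal C$, then Theorem 1(ii) also holds for points selected by $S^\dagger$.*

One might expect the phenomenon to disappear when there are two well separated groups, since almost any design then clusters nearly every curve correctly. However, the rare curves near the boundary still determine the best design.

**THEOREM 3.** *Let $k=2$ and $X=a\varepsilon\delta+G$. Here $a>0$, the function $\delta\in\mathcal C$ has no zeros, $\varepsilon$ takes the values $\pm1$ with positive probabilities, and $G$ is a centred Gaussian process with support $\mathcal C$, independent of $\varepsilon$. Let $\mu_n$ be the distribution of $r_n\to\infty$ points selected from the sample by $S^\dagger$. For each weak neighbourhood $\mathcal U$ of $\lambda$ there exists $a_0$ such that, if $a\ge a_0$, then with probability one $\mu_n\in\mathcal U$ for all sufficiently large $n$.*

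*Remark* 1. These results concern increasing $r$. They do not describe the first few points, at which a stopping rule may terminate. Outside the models of Theorems 2 and 3 we have not determined the limit under $S^\dagger$, although Theorem 1(i) still applies.

## 4. TIGHTNESS OF THE CLUSTERS

### 4.1. *Rough curves*

We now measure the cost of (1) for the population criterion. As a benchmark, let $U_r$ be the infimum of $S(J)$ over all designs of size $r$ and all clusterings that are functions of $X(t_1),\ldots,X(t_r)$. Clearly $T_\infty\le U_r\le T_r$.

Under Condition B, $X$ is a smooth random function plus an independent Brownian motion. The boundary between clusters $i$ and $j$ of $J^*$ lies in the hyperplane $Y_{ij}=0$, where
$$
Y_{ij}(x)=\tfrac12\big(\|x-m_j^*\|^2-\|x-m_i^*\|^2\big)=\big\langle x-\tfrac12(m_i^*+m_j^*),\Delta_{ij}\big\rangle .
$$
Let $f_{ij}$ be the density of $Y_{ij}(X)$ at zero, multiplied by the conditional probability, given $Y_{ij}(X)=0$, that no other centroid is nearer to $X$. Boundary terms of this type go back to Pollard (1982). Define
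$$
w(t)=\sum_{i<j}f_{ij}\,\Delta_{ij}(t)^2 .
$$
Put $t_0=0$. Let $\tilde x$ be the function that interpolates $x$ linearly at $t_0,\ldots,t_r$ and is constant on $[t_r,1]$.

**THEOREM 4.** *Assume Condition B, and let $r\to\infty$.*

*(i) We have*
$$
T_r=T_\infty+\frac1{12r^2}\int w+o(r^{-2}). \tag{3}
$$
*The right-hand side is attained by $k$-means on the grid $t_j=(j-\tfrac12)/r$. Any designs on which $k$-means attains it satisfy*
$$
\sum_{j=1}^r\big|t_j-t_{j-1}-r^{-1}\big|\to0. \tag{4}
$$

*(ii) We have*
$$
U_r=T_\infty+\frac1{12r^2}\Big(\int w^{1/3}\Big)^3+o(r^{-2}). \tag{5}
$$
*The right-hand side is attained by applying $k$-means, in the $L_2$ metric, to the interpolants $\tilde X$ on suitable designs. The distributions of any designs that attain it converge to the distribution with density proportional to $w^{1/3}$.*

Thus there is a natural leverage function, $w^{1/3}$. Selection by tightness finds it if the curves are interpolated before being clustered. Without interpolation, even an exhaustive search returns asymptotically equal spacings. By Hölder's inequality, the constant in (5) is smaller than that in (3).

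For example, if $X$ is Brownian motion and $k=2$, then $w(t)=(4/\pi)\sin^2(\pi t/2)$ and $T_r-T_\infty\sim(6\pi r^2)^{-1}$. The selected points are as dense near $0$, where the curves hardly vary, as near $1$.

### 4.2. *Analytic curves*

For smoother curves the loss can exceed a constant factor. Under Condition C there are two clusters, and the Chebyshev coefficients of $X$ decrease geometrically.

**THEOREM 5.** *Assume Condition C. There exist $C_1,C_2,C_3>0$ such that, for all large $r$,*
$$
\exp(-C_1r^{1/2})\le T_r-T_\infty\le\exp(-C_2r^{1/2}),\qquad U_r-T_\infty\le\exp(-C_3r).
$$
*The last bound is attained by applying $k$-means to polynomial interpolants.*

To match the accuracy that interpolation achieves with $r$ points, componentwise $k$-means therefore needs at least a constant multiple of $r^2$ points, however they are placed. The mechanism is the one found by Bernstein (1937) for equal-weight quadrature. Korevaar and Meyers (1993) obtained a similar rate in an electrostatic problem. In our setting the quadrature weights are unequal and are determined by the clusters.

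When $X$ is Gaussian and $k=2$, (2) shows that the orders of $T_r-T_\infty$ in Theorems 4 and 5 also hold for the unsquared criterion.

## APPENDIX: CONDITIONS AND PROOFS

### *Conditions*

*Condition* A:

(a) the support of $X$ is $\mathcal E=\{x\in\mathcal C:x=0\text{ on }F\}$, for a closed and possibly empty set $F\ne\mathcal I$;

(b) $J^*$ is unique, up to relabelling and null sets;

(c) any two of the sets $D_{ij}$ intersect.

Part (c) holds if $k=2$, or if no two centroids agree on an interval. Part (a) holds for the sum of an element of $\mathcal E$, random or not, and independent noise with support $\mathcal E$.

*Condition* B:

(a) $X=Z+G$, where $G$ is standard Brownian motion and $Z$ is independent of $G$;

(b) $Z$ has two continuous derivatives, $Z(0)=0$, and $|Z'|,|Z''|\le M$ for a constant $M$;

(c) A(b) holds, and $\lambda(D_{ij})=1$ for all $i\neq j$.

*Condition* C:

(a) $X=Z+G$, with $Z=\sum_{a\ge0}\rho^az_a\tau_a$ and $G=\sum_{a\ge0}\rho^a\xi_a\tau_a$, where $0<\rho<1$ and $\tau_a(t)=\cos\{a\arccos(2t-1)\}$;

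(b) the $\xi_a$ are independent standard normal variables, the sequence $(z_a)$ is independent of them, and $\sup_aE(z_a^2)<\infty$;

(c) $k=2$, A(b) holds, and $D=\mathcal I$.

Conditions B and C imply Condition A, with $F=\{0\}$ and $F=\emptyset$, respectively. Below, $C$ denotes a generic positive constant and $\Phi$ is the standard normal distribution function.

### *Proof of Theorem 1*

With probability one, the empirical law of the sample converges weakly to the law of $X$, and $n^{-1}\sum_i\|X_i\|_\infty^2\to E\|X\|_\infty^2$. Fix such an outcome. Let $X^{(n)}$ have the empirical law or, in the population case, the law of $X$. Quantities involving $J_n$ are computed for $X^{(n)}$.

**LEMMA 1.** *Let $J_n$ be clusterings of $X^{(n)}$, and let $\mu_n$ be probability measures on $\mathcal I$. Every subsequence has a further subsequence along which $\mu_n\to\mu$ and $(X^{(n)},J_n)\to(X,J)$ in distribution, for some $\mu$ and $J$. Along it:*

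*(i) the centroids converge uniformly for each label with $p_\ell>0$, and $S(J_n)$, $S^\dagger(J_n)$ and $S_{\mu_n}(J_n)$ converge to $S(J)$, $S^\dagger(J)$ and $S_\mu(J)$;*

*(ii) if each $J_n$ is $\mu_n$-optimal, then $J$ is $\mu$-optimal.*

*Proof.* The laws are tight, so the subsequence exists. By Skorokhod's representation we may take the convergence to be almost sure. Convergence of second moments then gives $E\|X^{(n)}-X\|_\infty^2\to0$, and hence convergence of the centroids. Clusters whose probabilities vanish contribute $o(1)$ to each criterion, by uniform integrability. Since $\|x_n\|_{\mu_n}\to\|x\|_\mu$ whenever $x_n\to x$ uniformly, (i) follows.

If $m'_\ell$ are the centroids of any clustering $J'$ of $X$, then optimality gives
$$
S_{\mu_n}(J_n)\le E\min_\ell\|X^{(n)}-m'_\ell\|_{\mu_n}^2\to E\min_\ell\|X-m'_\ell\|_\mu^2\le S_\mu(J').
$$
This proves (ii). ∎

Under Condition A, the map $J^*$ is almost surely continuous at $X$. Lemma 1 and A(b) therefore show that, up to relabelling,
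$$
S(J_n)\to T_\infty\quad\text{if and only if}\quad \mathrm{pr}\{J_n\ne J^*(X^{(n)})\}\to0, \tag{A1}
$$
and that in this case the centroids converge uniformly to the $m_\ell^*$.

Call $i$ and $j$ adjacent if some $x_0\in\mathcal E$ has $m_i^*$ and $m_j^*$ as its only nearest centroids. The resulting graph is connected. To see why, work in the affine span of the centroids, which is contained in $\mathcal E$. The points equidistant from three centroids form finitely many affine subspaces of codimension at least two, so their complement is connected. If the graph split into two parts, the corresponding unions of closed Voronoi cells would partition that complement into two nonempty closed sets. It follows that $D$ is the union of the $D_{ij}$ over adjacent pairs.

To prove part (i), pass to the limit in the nearest-centroid property. This gives $\|X-m^*_{J^*}\|_\mu\le\|X-m_\ell^*\|_\mu$ for all $\ell$, almost surely. By A(a) and continuity, the inequality holds at every $x\in\mathcal E$ that has a unique nearest centroid in $\|\cdot\|$.

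Take an adjacent pair, with its point $x_0$, and define
$$
Y_{ij}^\mu(x)=\big\langle x-\tfrac12(m_i^*+m_j^*),\Delta_{ij}\big\rangle_\mu .
$$
Near $x_0$, this function is nonnegative where $Y_{ij}>0$ and nonpositive where $Y_{ij}<0$. It therefore vanishes on a relatively open subset of the hyperplane $\{x\in\mathcal E:Y_{ij}(x)=0\}$. Both functions are affine, so $Y_{ij}^\mu=c_{ij}Y_{ij}$ on $\mathcal E$ for some $c_{ij}\ge0$.

By the Riesz representation theorem, $\Delta_{ij}\,d\mu=c_{ij}\Delta_{ij}\,d\lambda$ on $\mathcal I\setminus F$. Hence $\mu=c_{ij}\lambda$ on $D_{ij}$. These sets are open and intersect pairwise, so the constants are equal. This proves (1).

For part (ii), the distribution of the grid $(j-\tfrac12)/r_n$ tends to $\lambda$. By Lemma 1, its optimal clusterings have tightness tending to $T_\infty$. The selected clusterings do at least as well, up to $o(1)$, so (A1) applies.

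Finally, Lemma 1(ii) shows that $J^*$ is $\mu$-optimal. If $F$ is empty, its centroids must therefore be distinct in $L_2(\mu)$. Thus $\mu(D)>0$, and so $c>0$. ∎

### *Proof of Theorem 2*

After centring and scaling, write $X=\sum_a\theta_a^{1/2}\xi_a\phi_a$, where $1=\theta_1>\theta_2\ge\cdots$, the $\phi_a$ are orthonormal, and the $\xi_a$ are independent standard normal variables.

A $\mu$-optimal clustering thresholds a linear functional $\xi=\sum_au_a\xi_a$, with $\sum_au_a^2=1$. Its between-cluster variance is $\|E(\xi X)\|_\mu^2\,\mathrm{var}\{E(\xi\mid J)\}$. The unique optimal two-cell partition of a standard normal variable is at zero (Flury, 1990), so the threshold is zero. With $\kappa=(2/\pi)^{1/2}$, the centroids are $\pm\kappa E(\xi X)$. Hence $J^*$ is determined by the sign of $\xi_1$, and
$$
S(J)-T_\infty=\kappa^2d,\qquad d=\sum_au_a^2(1-\theta_a).
$$

The process $X-\xi E(\xi X)$ is symmetric and independent of $\xi$. Therefore $\|X-m_J\|$ has the law that $\|X\|$ would have if $\xi$ were replaced by $|\xi|-\kappa$. The density of $|\xi|-\kappa$ relative to the standard normal law is
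$$
L(y)=2\exp(-\kappa y-\kappa^2/2)\,1(y>-\kappa).
$$
Tilting by $\exp(-s\|X\|^2/2)$ changes the variance of $\xi_a$ to $(1+s\theta_a)^{-1}$. Consequently,
$$
E\exp(-s\|X-m_J\|^2/2)=g\{v(s)\}\prod_a(1+s\theta_a)^{-1/2},\qquad v(s)=\sum_a\frac{u_a^2}{1+s\theta_a},
$$
where
$$
g(v)=EL(v^{1/2}\xi)=2\exp\{-\kappa^2(1-v)/2\}\,\Phi\{\kappa(1-v)v^{-1/2}\}.
$$

Now use the identity $|x|=(2\pi)^{-1/2}\int_0^\infty\{1-\exp(-sx^2/2)\}s^{-3/2}\,ds$. It gives
$$
S^\dagger(J)-S^\dagger(J^*)=(2\pi)^{-1/2}\int_0^\infty A(s)\,q(s)\,s^{-1/2}(1+s)^{-3/2}\,ds, \tag{A2}
$$
where $q(s)$ is the average of $-g'$ over $[(1+s)^{-1},v(s)]$, and
$$
A(s)=\prod_{a\ge2}(1+s\theta_a)^{-1/2}\ \sum_a\frac{u_a^2(1-\theta_a)}{1+s\theta_a}.
$$
The function $A$ is nonincreasing, with $A\le d$ and $A(2)\ge d/C$.

The function $g$ is not monotone, so the sign of (A2) requires an argument. Put $y=v^{-1/2}$ and $z=\kappa(y-y^{-1})$. Then
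$$
g'(v)=\kappa^2\exp\{-\kappa^2(1-v)/2\}\big\{\Phi(z)-\tfrac12(y^3+y)\exp(-z^2/2)\big\}. \tag{A3}
$$
This is bounded on $(0,1]$, which proves the upper bound in (2).

For $1\le y\le3^{1/2}$ we have $z^2/2=(y-y^{-1})^2/\pi\le\log y$. Indeed, the left side is convex, the right side is concave, and the inequality holds at both endpoints. On this interval, therefore,
$$
\tfrac12(y^3+y)\exp(-z^2/2)\ge y,\qquad \Phi(z)\le\tfrac12+(y-y^{-1})/\pi\le y-\tfrac12 .
$$
With $b=\kappa^2\exp(-\kappa^2/3)$, (A3) now gives $g'\le-b/2$ on $[1/3,1]$. It also gives $g'\le b$ on $(0,1/3]$. Hence $q(s)\ge b/2$ for $s\le2$, and $q(s)\ge-b$ for all $s$.

An antiderivative of $s^{-1/2}(1+s)^{-3/2}$ is $2\{s/(1+s)\}^{1/2}$. Since $A$ is nonincreasing, the integral in (A2) is at least
$$
bA(2)\big[(2/3)^{1/2}-\{2-2(2/3)^{1/2}\}\big]=(6^{1/2}-2)\,bA(2).
$$
This proves the lower bound in (2).

For the last assertion, compare the selected design with the regular grid and apply Lemma 1. Any limit $J$ of the selected clusterings is $\mu$-optimal for some $\mu$, and satisfies $S^\dagger(J)\le S^\dagger(J^*)$. Since the support is $\mathcal C$, (2) applies and forces $J=J^*$. The proof of Theorem 1(ii) then applies. ∎

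### *Proof of Theorem 3*

By Lemma 1 and comparison with the regular grid, each limit point $\mu$ of $\mu_n$ has a $\mu$-optimal clustering $J$ such that
$$
S^\dagger(J)\le S^\dagger(J^\circ) \tag{A4}
$$
for some $\lambda$-optimal $J^\circ$. It suffices to exclude a sequence of such triples with $a\to\infty$ and $\mu\to\mu_\infty\neq\lambda$. Constants below do not depend on $a$ or $\mu$.

Put $U=\langle X,\delta\rangle$, $K=\mathrm{sign}\,U$ and $\alpha=\mathrm{pr}(K\ne\varepsilon)$. Then $\alpha=\Phi(-\beta a)$ for a constant $\beta>0$. Given either value of $\varepsilon$, the density of $U$ on $[-2/a,2/a]$ lies between $a\alpha/C$ and $Ca\alpha$. By Fernique's theorem we can choose $C_0$ so that the event $\Omega=\{\|G\|_\infty\le C_0a\}$ satisfies $E\{(1+\|G\|_\infty)1_{\Omega^c}\}\le\alpha^2$.

*Step 1: the centroids.* Since $S_\mu(J)\le E\|G\|_\infty^2$, each of $\pm a\delta$ is within distance $C$ of a centroid in $\|\cdot\|_\mu$. Label the clusters $\pm1$ accordingly. The event $J\ne\varepsilon$ then forces $\|G\|_\infty\ge a\min|\delta|-C$. Therefore
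$$
\alpha_J=\mathrm{pr}(J\ne\varepsilon)\le\exp(-a^2/C).
$$
Write the centroids as $\pm a\delta+v_\pm$. Since $E\{(X\mp a\delta)1(\varepsilon=\pm1)\}=0$,
$$
\|v_\pm\|_\infty\le CE\{(a+\|G\|_\infty)1(J\ne\varepsilon)\}\le Ca(\alpha_J+\alpha). \tag{A5}
$$

*Step 2: replacing the centroids by $\pm a\delta$.* We have $E\|G\|^{-1}<\infty$, because $G$ has at least two positive eigenvalues. Symmetry of $G$, convexity, and the inequality $\|G-v\|\le(\|G-v\|^2+\|G\|^2)/(2\|G\|)$ give
$$
0\le E\|G-v\|-E\|G\|\le C\|v\|^2 .
$$
Hence, for any label $L\in\{\pm1\}$ and any functions $v_\pm$ of norm at most $\eta$,
$$
\big|E\|X-aL\delta-v_L\|-E\|X-aL\delta\|\big|\le C\eta^2+2\eta\,\mathrm{pr}(L\ne\varepsilon). \tag{A6}
$$

*Step 3: the clustering $J^\circ$.* Step 1 applies to $J^\circ$, so its centroids $m_\pm^\circ$ are exponentially close to $\pm a\delta$. On $\Omega$ we therefore have $\|X-m_-^\circ\|^2-\|X-m_+^\circ\|^2=4aU+o(1)$, so that $J^\circ\neq K$ implies $|U|\le1/a$. Thus $\alpha_{J^\circ}\le C\alpha$. By (A5) and (A6),
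$$
S^\dagger(J^\circ)\le E\|X-m_K^\circ\|\le E\|X-aK\delta\|+Ca^2\alpha^2 .
$$
Combining this with (A4), and applying (A5) and (A6) to $J$, gives
$$
E\big(\|X-aJ\delta\|-\|X-aK\delta\|\big)\le Ca^2(\alpha_J+\alpha)^2 .
$$
The integrand is nonnegative, and is at least $|U|/C$ on $\Omega\cap\{J\neq K\}$. Therefore
$$
q=\mathrm{pr}(J\ne K,\ |U|\ge1/a)\le Ca^3(\alpha_J+\alpha)^2=o(\alpha_J+\alpha).
$$
Since $\alpha_J\le q+C\alpha$, it follows that $q=o(\alpha)$.

*Step 4: a contradiction.* The label $J$ is the sign of
$$
V=(2a)^{-1}\big\langle X-\tfrac12(m_++m_-),m_+-m_-\big\rangle_\mu .
$$
Given $\varepsilon=1$, the pair $(U,V)$ is normal, with covariance converging to that of $(\langle G,\delta\rangle,\langle G,\delta\rangle_{\mu_\infty})$. The limit is nonsingular, because $G$ has full support, $\delta$ has no zeros and $\mu_\infty\neq\lambda$.

Thus $\mathrm{pr}(J=1\mid\varepsilon=1,U=y)=\Phi(\beta_0+\beta_1y)$ with $\beta_1$ bounded. For $1/a\le y\le2/a$, the conditional probabilities that $J\ne K$ at $U=y$ and at $U=-y$ consequently sum to $1+O(1/a)$. Integrating over $y$ gives $q\ge\alpha/C$, contradicting Step 3. ∎

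### *A boundary lemma*

Assume Condition B or C. Let $g(\cdot\mid Z)$ be the conditional density of $Y_{ij}(X)$, which is normal. Then $f_{ij}=E\{g(0\mid Z)\pi(Z)\}$, where
$$
\pi(Z)=\mathrm{pr}\{Y_{i\ell}(X)\ge0\text{ for all }\ell\ne i,j\mid Z,\ Y_{ij}(X)=0\}.
$$
This conditional law of $X$ is the image of a Gaussian law with support $\mathcal E$ under a continuous affine projection onto the hyperplane. Its support is therefore the whole hyperplane in $\mathcal E$, and so $f_{ij}>0$ for adjacent pairs. In particular, $w>0$ almost everywhere.

For each $r$, let $\mathcal G_r$ be generated by $Z$ and finitely many continuous linear functionals of $G$, and put $X^\circ=E(X\mid\mathcal G_r)$. Let centres $m_\ell$, depending on $r$, converge uniformly to $m_\ell^*$. Write $K(x)$ for the index of the nearest centre, and put $s_{ij}^2=\mathrm{var}\langle X-X^\circ,m_i-m_j\rangle$.

**LEMMA 2.** *If every $s_{ij}\to0$, then*
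$$
R=E\|X-m_{K(X^\circ)}\|^2-E\|X-m_{K(X)}\|^2=\sum_{i<j}\{f_{ij}+o(1)\}s_{ij}^2,
$$
*where each summand is nonnegative. If the $m_\ell$ are the centroids of a $\mathcal G_r$-measurable clustering $J$, then $S(J)-T_\infty\ge R$.*

*Proof.* Define $Y^r_{ij}$ like $Y_{ij}$, using the centres $m_\ell$. Then $R$ is the sum, over ordered pairs $i\neq j$, of the nonnegative terms
$$
E\big[-2Y_{ij}^r(X)\,1\{K(X^\circ)=i,\ K(X)=j\}\big].
$$
Put $s=s_{ij}$. The term vanishes if $s=0$. Otherwise $Y_{ij}^r(X)=Y_{ij}^r(X^\circ)-s\xi$, with $\xi$ standard normal and independent of $\mathcal G_r$. The term then equals
$$
2s^2E\int_0^{\xi_+}(\xi-u)\,g_r(su\mid Z)\,\pi_r(u,\xi,Z)\,du. \tag{A7}
$$
Here $g_r$ is the conditional density of $Y_{ij}^r(X^\circ)$. The factor $\pi_r$ is the probability that $Y_{i\ell}^r(X^\circ)\ge0$ and $Y_{j\ell}^r(X)\ge0$ for all $\ell\ne i,j$, given $Z$, $\xi$ and $Y_{ij}^r(X^\circ)=su$.

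Given $Z$, the vector $\{Y_{ab}^r(X^\circ)\}$ is normal, with parameters converging to those of $\{Y_{ab}(X)\}$. Hence $g_r$ is uniformly bounded for large $r$, and $g_r(su\mid Z)\to g(0\mid Z)$. The differences $Y_{ab}^r(X)-Y_{ab}^r(X^\circ)$ are independent of $\mathcal G_r$ and, given $\xi$, tend to zero in probability.

The conditional law defining $\pi_r$ therefore converges to the one defining $\pi$, under which $Y_{j\ell}=Y_{i\ell}$. Under this limit law, $Y_{i\ell}$ is nondegenerate normal unless the three centroids are collinear. In the collinear case it is a nonzero constant, since no point is equidistant from three distinct collinear points. Hence $\pi_r\to\pi(Z)$.

By dominated convergence and $E(\xi_+^2)=1/2$, expression (A7) equals $\{f_{ij}/2+o(1)\}s^2$. Adding the two orders of each pair proves the expansion.

Finally, if $J$ is $\mathcal G_r$-measurable, then
$$
S(J)=E\|X-X^\circ\|^2+E\|X^\circ-m_J\|^2\ge E\|X-m_{K(X^\circ)}\|^2\ge T_\infty+R .\qquad∎
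$$

### *Proof of Theorem 4*

*Step 1: a comparison rule.* Let $\psi$ be a positive continuous density on $\mathcal I$, and let $t_j$ be its $(j-\tfrac12)/r$ quantile. Apply Lemma 2 with centres $m^*_\ell$ and functionals $G(t_1),\ldots,G(t_r)$, so that $X^\circ=Z+\tilde G$.

Between design points, $G-\tilde G$ consists of independent Brownian bridges. The covariance of a bridge of length $h$ is nonnegative and has integral $h^3/12$. The last interval contributes $O(r^{-3})$ to $s_{ij}^2$. Hence $12r^2s_{ij}^2\to\int\Delta_{ij}^2/\psi^2$.

Let $J'$ assign $\tilde X$ to the nearest $m_\ell^*$. By B(b), $\int|Z-\tilde Z|\le Cr^{-2}$. If $K(X^\circ)=i$ and $J'=j\ne i$, it follows that $0\le Y_{ij}(X^\circ)\le Cr^{-2}$. This variable has a bounded density, so replacing $K(X^\circ)$ by $J'$ increases the expected loss by only $O(r^{-4})$. Thus
$$
S(J')\le T_\infty+\frac1{12r^2}\int\frac w{\psi^2}+o(r^{-2}). \tag{A8}
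$$

*Step 2: $k$-means attains (A8).* Applied to the interpolants, $k$-means maximizes $\sum_\ell p_\ell\|\tilde m_\ell\|^2$. Applied to the vectors, it maximizes $\sum_\ell p_\ell\|m_\ell\|_\mu^2$. For the grid with $\psi=1$, and any $x$ with $x(0)=0$, integration over each interval gives the identity
$$
\|x\|_\mu^2=\|\tilde x\|^2+(6r^2)^{-1}\|\tilde x'\|^2 .
$$
If $J$ is a function of the observed vector, then $m_\ell-\tilde m_\ell=E(Z-\tilde Z\mid J=\ell)$. Also $S(J)=E\|X\|^2-\sum_\ell p_\ell\|m_\ell\|^2$. Both methods therefore minimize $S(J)+r^{-2}H_r(J)$ over such $J$, where
$$
H_r(J)=\sum_\ell p_\ell\Big[\big\langle E\{r^2(Z-\tilde Z)\mid J=\ell\},\,m_\ell+\tilde m_\ell\big\rangle-\gamma\|\tilde m_\ell'\|^2\Big].
$$
Here $\gamma=0$ for interpolants, and $\gamma=1/6$ for vectors on the regular grid.

For any square-integrable variable $\zeta$, the Itô isometry and B(b) show that $E(\zeta X)$ is absolutely continuous, with
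$$
\|E(\zeta X)\|_\infty\le\|\{E(\zeta X)\}'\|\le(1+M)\{E(\zeta^2)\}^{1/2}. \tag{A9}
$$
Interpolation increases neither of these norms, and $r^2\int|Z-\tilde Z|$ is bounded. Taking $\zeta$ to be a cluster indicator shows that $|H_r(J)|\le C$ uniformly in $J$.

The minimizer $J$ thus satisfies $S(J)\le S(J')+O(r^{-2})$. By (A1), $\mathrm{pr}(J\ne J')\to0$ after relabelling. Taking $\zeta=1(J=\ell)-1(J'=\ell)$ in (A9), and using again the bound on $r^2\int|Z-\tilde Z|$, we obtain $H_r(J)-H_r(J')\to0$. Hence $S(J)\le S(J')+o(r^{-2})$.

The choice $\psi=1$ gives the upper bound in (3). Taking $\psi$ proportional to $(w+\eta)^{1/3}$, and letting $\eta\downarrow0$ slowly, gives the upper bound in (5).

*Step 3: a lower bound for every design.* Take any designs, and any clusterings $J$ based on them, with $S(J)\to T_\infty$. Add the points $1/b,2/b,\ldots,1$, where $b=\lceil r^{1/2}\rceil$. Write the enlarged list as $u_1\le\cdots\le u_{r+b}$, and put $u_0=0$ and $h_a=u_a-u_{a-1}$.

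For $\eta>0$ define $w_\eta=\sum_{i<j}f_{ij}(|\Delta_{ij}|-\eta)_+^2$. Apply Lemma 2 with the centroids of $J$ and the functionals $G(u_a)$. The centroids converge uniformly, $\max_a h_a\to0$, and the bridge covariances are nonnegative. For large $r$, therefore,
$$
12s_{ij}^2\ge\sum_ah_a^3\{|\Delta_{ij}(u_a)|-\eta\}_+^2 .
$$
Discarding the pairs with $f_{ij}=0$, we obtain
$$
12r^2\{S(J)-T_\infty\}\ge\{1+o(1)\}\,r^2\sum_ah_a^3\,w_\eta(u_a). \tag{A10}
$$
We combine this with the inequality
$$
x^3\ge3x-2+2(x-1)^2\qquad(x\ge0). \tag{A11}
$$

*Step 4: completion of (i).* Suppose that $J$ is the $k$-means clustering of the vectors, and that the left side of (A10) has upper limit at most $\int w$. By Theorem 1, every subsequence has a further subsequence along which the design distributions converge to a measure equal to $c\lambda$ on $D$. Since $\lambda(D)=1$, we have $c\le1$. The function $w_\eta$ is continuous and vanishes outside $D$, so (A11) with $x=rh_a$ gives
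$$
r^2\sum_ah_a^3w_\eta(u_a)\ge(3-2c)\int w_\eta+2V_r(\eta)+o(1),
$$
where $V_r(\eta)=r^{-1}\sum_aw_\eta(u_a)(rh_a-1)^2$.

Letting $\eta\downarrow0$ proves the lower bound in (3) and shows that $c=1$. Since $V_r(\eta)$ increases as $\eta$ decreases, it also shows that $V_r(\eta)\to0$ for each $\eta$.

The design distributions thus tend to $\lambda$, and $w>0$ almost everywhere. It follows that, for each $\epsilon>0$, only $o(r)$ indices have $|rh_a-1|>\epsilon$. The added points affect $o(r)$ gaps, so the same is true of the original design. Hence $\sum_j\{r^{-1}-(t_j-t_{j-1})\}_+\to0$. The gaps sum to at most one, and (4) follows.

*Step 5: completion of (ii).* Put $\Lambda=\int w^{1/3}$ and $y_a=rh_aw_\eta(u_a)^{1/3}/\Lambda$. By (A11),
$$
r^2\sum_ah_a^3w_\eta(u_a)\ge\Lambda^3\Big\{\frac3\Lambda\int w_\eta^{1/3}-2+\frac2r\sum_a(y_a-1)^2\Big\}+o(1).
$$
Letting $\eta\downarrow0$ proves the lower bound in (5).

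For designs attaining (5), it also shows that $\limsup_r r^{-1}\sum_a(y_a-1)^2\to0$ as $\eta\downarrow0$. For continuous $\chi$ we have $r^{-1}\sum_a\chi(u_a)y_a\to\Lambda^{-1}\int\chi w_\eta^{1/3}$. The Cauchy–Schwarz inequality now gives $r^{-1}\sum_j\chi(t_j)\to\Lambda^{-1}\int\chi w^{1/3}$. ∎

### *Proof of Theorem 5*

*Upper bounds.* Truncating the series for $X$ at degree $d$ leaves a remainder whose supremum norm has root mean square at most $C\rho^d$. Suppose that $\mu$ and $\lambda$ agree on polynomials of degree $2d$. Subtracting a conditional mean is a contraction in mean square, so $|S_\mu(J)^{1/2}-S(J)^{1/2}|\le C\rho^d$ for every $J$. A $\mu$-optimal clustering then satisfies $S(J)\le T_\infty+C\rho^d$.

Bondarenko et al. (2015, Theorem 1) proved that, for every $r>Cd^2$, there are $r$ distinct points on the two-dimensional sphere whose equal-weight average integrates all polynomials of degree at most $2d$ exactly. Project them onto an axis on which they remain distinct, and rescale to $\mathcal I$. Uniform measure on the sphere projects to $\lambda$, so this gives the required design with $d$ of order $r^{1/2}$.

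Polynomial interpolation at $r$ Chebyshev nodes has Lebesgue constant $O(\log r)$, and so has root mean square error $O(\rho^r\log r)$. The same contraction argument gives the bound for $U_r$.

*Lower bound.* Take designs, with distributions $\mu$ and $\mu$-optimal clusterings $J$, such that $S(J)\le T_r+\exp(-r)$. By (A1) and Theorem 1, $\mu\to\lambda$ and $\Delta=m_1-m_2\to\Delta_{12}$ uniformly. After relabelling, there are constants $b>0$ and $B\ge1$ such that $b\le\Delta\le Bb$ for large $r$.

The clustering $J$ is a function of $Z$ and the single functional $\langle G,\Delta\rangle_\mu$. Let $\gamma$ be the regression coefficient of $\langle G,\Delta\rangle$ on that functional, and put $d\nu=\Delta\,(d\lambda-\gamma\,d\mu)$. Both functionals converge in mean square to $\langle G,\Delta_{12}\rangle$. Hence $\gamma\to1$, and the residual variance $s^2$ tends to zero. Lemma 2 gives
$$
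S(J)-T_\infty\ge s^2/C,\qquad s^2=\sum_a\rho^{2a}\Big(\int\tau_a\,d\nu\Big)^2 .
$$
A polynomial $P$ of degree at most $d$, with $\|P\|_\infty\le1$, has Chebyshev coefficients bounded by 2. Therefore
$$
\Big|\int P\,d\nu\Big|\le C\rho^{-d}s. \tag{A12}
$$

It remains to find such a polynomial, of degree $O(r^{1/2})$, for which the left side of (A12) is at least $r^{-2}/C$. Define the Fejér polynomial $Q_m$, of degree $m-1$, by
$$
Q_m(\sin^2\varphi)=\{\sin(m\varphi)/(m\sin\varphi)\}^2 .
$$
Then $Q_m(0)=1$ and $0\le Q_m(t)\le\min\{1,(m^2t)^{-1}\}$. Markov's inequality gives $|Q_m'|\le2m^2$ on $\mathcal I$, so $Q_m\ge1/2$ on $[0,(4m^2)^{-1}]$. Consequently,
$$
\frac1{32m^2}\le\int Q_m^3\le\frac2{m^2},\qquad\int t\,Q_m(t)^3\,dt\le\frac2{m^4}.
$$

Let $m=\lceil8(Br)^{1/2}\rceil$ and $x=(4m^2)^{-1}$, and take $r$ so large that $\gamma\ge1/2$. If $t_1\le x$, then
$$
-\int Q_m^3\,d\nu\ge\frac b{16r}-\frac{2Bb}{m^2}\ge\frac b{32r}.
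$$
If $t_1>x$, put $N=\lceil20B^{1/2}m\rceil$ and $P(t)=(x-t)Q_N(t)^3$. This polynomial is nonpositive at every design point, so
$$
\int P\,d\nu\ge\frac{bx}{32N^2}-\frac{2Bb}{N^4}\ge\frac{Bb}{N^4}.
$$
In either case (A12) gives $s\ge\exp(-Cr^{1/2})$, which proves the lower bound. ∎
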